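\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\Lin}{\operatorname{Lin}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\trel}{t_{\rm rel}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\mc}[1]{\mathcal{#1}}

\title{How Many Swaps Does Population Tempering Need?\\
Sharp Relaxation Times via Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Population tempering holds $D$ configurations at each of $L$ temperatures. Between evaluations of the objective, it runs a batch of swaps between neighboring temperatures. The usual guide to the size of this batch is a diffusion picture, in which a configuration needs order $L^2$ accepted swaps to cross the ladder. We show that on a ladder tuned to a common acceptance rate $a$, each configuration is instead confined to a window of order $1/(1-a)$ levels. We then prove that, for every list of objective values, the swap chain has relaxation time
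\[
\Theta\Big(\frac{LD}{\delta}\min\Big\{L,\frac1{1-a}\Big\}^2\Big)
\]
once $D$ exceeds a fixed polynomial in $L/a$. Here $\delta\in[a/3,2\sqrt a]$ is an explicit overlap between levels, and the implied constants are universal. At any fixed acceptance rate, a bounded number of proposals per configuration is therefore necessary and sufficient, however long the ladder is.
\end{abstract}

\section{Introduction}

Tempering methods use two kinds of moves. A vertical move changes a configuration and needs a fresh evaluation of the objective, which in the FormulaZero system of Sinha et al.~\cite{sinha} is a simulated race. A horizontal move trades two configurations between neighboring temperatures and needs no evaluation. The \textsc{AAdaPT} algorithm in that work leans on this asymmetry. It holds $D$ configurations at each of $L$ temperatures and tunes the ladder so that swaps across every gap are accepted at a common rate $a$. It follows each round of vertical moves with $E=DL^2/a$ horizontal ones, where the factor $L^2$ is motivated by the time a random walk takes to cross the ladder. We ask how many horizontal steps are in fact needed to reach equilibrium, and whether the acceptance rate determines this number.

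\paragraph{Problem:}
Fix $L\ge2$, inverse temperatures $\beta_1\ge\dots\ge\beta_L$, and $n=LD$ configurations with arbitrary real objective values $f_1,\dots,f_n$. An \emph{assignment} $X\in[L]^n$ places exactly $D$ configurations at each level, and $X^{cc'}$ is $X$ with the levels of $c$ and $c'$ exchanged. The equilibrium law is
\[
\pi(X)\propto\exp\Big(-\sum_c\beta_{X_c}f_c\Big).
\]
A horizontal step picks a gap $r\in[L-1]$, a configuration $c$ at level $r$ and a configuration $c'$ at level $r+1$, all uniformly. It moves to $X^{cc'}$ with probability $\min\{1,\pi(X^{cc'})/\pi(X)\}$. Let $a_r$ be the probability that a proposal at gap $r$ is accepted when $X\sim\pi$.

We study the relaxation time $\trel=1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue of this chain. A Poisson number of steps with mean $E$ multiplies the $\chi^2$-divergence from $\pi$ by at most $e^{-2E/\trel}$, and this factor is attained.

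\paragraph{Contributions:}
We show (i) that rejections force every configuration to stay near a home level, (ii) that this single-configuration picture bounds the relaxation time of the whole population, and (iii) that the bound is tight for every list of objective values when the ladder is tuned to a common acceptance rate.

Section~\ref{sec:local} describes the equilibrium and the localization effect. Section~\ref{sec:relax} gives the upper and lower bounds and combines them in Theorem~\ref{thm:main}. Section~\ref{sec:budget} applies the theorem to the schedule of \textsc{AAdaPT} and states its limits. Proofs are in the appendices. Throughout, $C$ and $K$ are universal constants that may change between statements.

\subsection{Related work}

Running many swaps per vertical move approximates the infinite swapping limit~\cite{dupuis} of parallel tempering~\cite{geyer}, whose exact weights are permanents~\cite{roet}. Existing advice on the number of swaps is empirical or heuristic. With one configuration per level, Chodera and Shirts~\cite{chodera} report that $L^3$ to $L^5$ swaps of random pairs suffice in their examples. Doll and Dupuis~\cite{doll} argue that transit by adjacent swaps takes order $L^3$ proposals. Rigorous spectral gap bounds such as~\cite{woodard,lee,rudzis} concern the full sampler, in which objective values change. Unlike these works, we freeze the values and determine the cost of the horizontal phase itself. Tuning by acceptance rates is analyzed in~\cite{mmv}.

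The closest results concern biased card shuffles. When $D=1$ and the $\beta_l$ are equally spaced, our chain is the Metropolis version of the gladiator chain. Greaves and Zhu~\cite{greaves}, in resolving Fill's gap conjecture, bound its relaxation time by $O(L^3)$, which is tight for the unbiased shuffle~\cite{wilson}. Gheissari, Lee and Vigoda~\cite{glv} prove rapid mixing, by way of a localization property, when every pair of cards has a bias bounded away from zero. In both works the swap probability depends only on the two cards. Ours also depends on the position and can be arbitrarily close to $0$ or $1$. We cover populations and unequal spacing, assume only average acceptance rates, and obtain matching bounds instance by instance.

Our proof uses the martingale method of Lu and Yau~\cite{luyau}, in the symmetrized form of Carlen, Carvalho and Loss~\cite{ccl} and Caputo~\cite{caputo}. Its usual applications to exchange dynamics assume bounded inhomogeneity, which we do not have. We also need a crude polynomial bound for small subsystems. For this auxiliary step we adapt the mountain-climbing paths of Dyer, Jerrum and M\"uller~\cite{djm}, the encoding of Jerrum and Sinclair~\cite{js}, and the recursive splitting of long swaps used by Lee and Shen~\cite{lee}.

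\section{Localization at equilibrium}\label{sec:local}

\paragraph{A product approximation:}
By Sinkhorn's theorem~\cite{sinkhorn}, there is a unique matrix of the form
\[
p_c(l)=y_c\,z_l\,e^{-\beta_lf_c}\quad\text{with}\quad y_c,z_l>0,\qquad \sum_lp_c(l)=1,\qquad\sum_cp_c(l)=D .
\]
These are the multistate reweighting equations of~\cite{mbar}. If each $X_c$ is drawn independently from $p_c$, then $\pi$ is the law of $X$ conditioned on having $D$ configurations at each level. Define
\[
o_c(r):=\min\{p_c(r),p_c(r+1)\},\qquad \delta_r:=\frac1D\sum_co_c(r).
\]
Thus $1-\delta_r$ is the total variation distance between the probability vectors $p_\cdot(r)/D$ and $p_\cdot(r+1)/D$. We call $\delta_r$ the \emph{overlap} at gap $r$, and we set
\[
\delta:=\min_r\delta_r,\qquad \Lambda:=\min\Big\{L,\ \max_r\frac1{1-\delta_r}\Big\}.
\]
Both can be computed from the objective values without running the chain. Overlaps and acceptance rates control each other as follows.

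\begin{proposition}[Overlap and acceptance]\label{prop:accept}
If $D\ge(2L)^K$, then for every gap $r$,
\[
\delta_r^2-2LD^{-1/3}\le a_r\le2\delta_r+2LD^{-1/3}.
\]
\end{proposition}
\noindent Appendix~\ref{app:accept} has the proof.

\paragraph{Why configurations stay near home:}
Viewed alone, configuration $c$ walks on $[L]$ with stationary law $p_c$ and conductances $o_c(r)$. The next result bounds the resistance of this walk using only the overlaps of the population.

\begin{proposition}[Localization]\label{prop:local}
For every configuration $c$ and all levels $i<j$,
\begin{equation}\label{eq:resist}
\sum_{r=i}^{j-1}\frac{1-\delta_r}{o_c(r)}\le\frac1{p_c(i)}+\frac1{p_c(j)}.
\end{equation}
If $l_c$ maximizes $p_c$, then $p_c(l)\le4\Lambda e^{-|l-l_c|/(2\Lambda)}$ for all $l$. Moreover, for all $g:[L]\to\mathbb R$,
\begin{equation}\label{eq:oneparticle}
\var_{p_c}(g)\le16\Lambda^2\sum_ro_c(r)\,(g(r+1)-g(r))^2 .
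\end{equation}
\end{proposition}
\noindent We prove this in Appendix~\ref{app:local}. The idea is that, relative to $c$, the weight of every other configuration changes monotonically along the ladder. Each gap uses up an amount $1-\delta_r$ of this variation, so $p_c$ cannot stay flat for more than order $\Lambda$ levels. When $LD\ge(2L/\delta)^K$, Lemma~\ref{lem:regular} below gives $\pi(X_c=l)\le2p_c(l)$, so the same decay holds under $\pi$. Horizontal steps alone thus rarely carry a configuration far from $l_c$. Crossing a long tuned ladder requires its objective value to change.

\section{Relaxation of the whole population}\label{sec:relax}

A given configuration is proposed once in about $LD$ steps and finds a suitable partner with probability at least of order $\delta$. By~\eqref{eq:oneparticle}, it needs order $\Lambda^2$ such encounters to relax. We now show that this count is correct for the interacting system.

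\subsection{Upper bound}

\begin{proposition}[Upper bound]\label{prop:upper}
For all $L$, $D$, ladders and objective values,
\[
\trel\le C\,\frac{LD}{\delta}\,\Lambda^2+\Big(\frac{2L}{\delta}\Big)^K .
\]
\end{proposition}
\noindent The proof is in Appendix~\ref{app:upper}. The main obstacle is that a spectral gap is sensitive to assignments of arbitrarily small probability, and there the product approximation says nothing. We avoid analyzing such assignments. We free a uniformly random set of $k$ configurations and pin the rest. The law of the free configurations depends on the pinned ones only through the number of vacancies at each level. These numbers are close to $k/L$ with high probability \emph{whatever the current assignment is}. The product approximation therefore applies to almost every subsystem, and we can sum its contributions over $k$.

\subsection{Lower bounds}

Write $a_-:=\min_ra_r$, $a_+:=\max_ra_r$ and $\Lambda(a):=\min\{L,1/(1-a)\}$.

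\begin{proposition}[Lower bounds]\label{prop:lower}
\textup{(a)} If $LD\ge(2L/\delta)^K$, then $\trel\ge(L-1)D/(3\delta)$.

\noindent\textup{(b)} If $\Lambda(a_-)\ge12$, then $\trel\ge(L-1)D\,\Lambda(a_-)^2/1152$.
\end{proposition}
\noindent Appendix~\ref{app:lower} gives the two test functions. The first counts configurations on the wrong side of the narrowest gap, and the second follows a single configuration. Combining our propositions (Appendix~\ref{app:main}) gives the main result.

\begin{theorem}[Sharp relaxation time]\label{thm:main}
If $D\ge(2L/a_-)^K$, then $a_-/3\le\delta\le2\sqrt{a_-}$ and
\[
\frac1C\,\frac{LD}{\delta}\,\Lambda(a_-)^2\ \le\ \trel\ \le\ C\,\frac{LD}{\delta}\,\Lambda(a_+)^2 .
\]
\end{theorem}
\noindent The two sides have the same order whenever the rejection rates $1-a_r$ agree up to a constant factor. For example, if every $a_r$ lies in $[0.1,0.9]$, then $\trel=\Theta(LD)$.

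\section{Choosing the swap budget}\label{sec:budget}

\paragraph{The schedule of \textsc{AAdaPT}:}
At iteration $t$ the algorithm targets $a=\alpha^{t/(L-1)}$, for a fixed $\alpha\in(0,1)$, and takes $E=DL^2/a$ horizontal steps. Suppose that every $a_r$ equals this target and that Theorem~\ref{thm:main} applies. With $\tau:=t\log(1/\alpha)$, we get
\[
\frac{E}{\trel}=
\begin{cases}
\Theta\big((1+\tau)^2/L\big)&\text{if }\tau\le L,\\[2pt]
\Theta(L\delta/a)=\Omega(L)&\text{if }\tau\ge L.
\end{cases}
\]
The linear dependence of $E$ on $D$ is thus correct, and the factor $1/a$ is sufficient. The factor $L^2$ has the right order only when $\tau$ is of order $\sqrt L$. At the start, the budget falls short of one relaxation time by a factor of order $L$. Once $\tau\ge L$, it exceeds one relaxation time by at least that order.

\paragraph{Limits of the result:}
We have not optimized $K$, and the value from our proof is large. The theorem identifies the scaling, but it gives no numerical guarantee at the sizes $L=5$, $D=160$ used in~\cite{sinha}. Also, \textsc{AAdaPT} tunes the acceptance rate of the current assignment, whereas $a_r$ is the equilibrium mean of that quantity. The two can differ far from equilibrium. Proposition~\ref{prop:upper} does not depend on how the ladder was chosen, so it applies in that case too. Finally, we bound the relaxation time, and we make no claim about the total variation mixing time from a worst-case start.

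\section{Conclusion}

For large populations on a tuned ladder, the overlap and the rejection rate determine the relaxation time of the horizontal phase up to a universal constant. The rejections that tuning enforces confine each configuration to a window, and the width of that window replaces the length of the ladder in the diffusive estimate. Since the mechanism is local, we expect that the condition on $D$ can be weakened to one that depends at most logarithmically on $L$ at a fixed acceptance rate. That question and the sharp worst-case mixing time remain open.

\appendix

\section{Localization at equilibrium}

At a gap $r$, which we suppress from the notation, put
\[
\rho_c:=p_c(r+1)/p_c(r),\qquad u_c:=\min\{1,\rho_c\},\qquad v_c:=\min\{1,1/\rho_c\}.
\]
Then $o_c(r)=u_cp_c(r)=v_cp_c(r+1)$. Swapping $c$ at level $r$ with $c'$ at level $r+1$ multiplies $\pi$ by $\rho_c/\rho_{c'}$, and
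\begin{equation}\label{eq:sandwich}
u_cv_{c'}\le\min\{1,\rho_c/\rho_{c'}\}\le u_c+v_{c'} .
\end{equation}
The first inequality is an equality if $\rho_c\le1\le\rho_{c'}$. In all other cases the right side is at least $1$.

A \emph{subsystem} is a set $B$ of $k$ configurations together with level counts $N_1,\dots,N_L\ge0$ that sum to $k$. Let $\nu_B:=\bigotimes_{c\in B}p_c$, and let $\mu$ be $\nu_B$ conditioned on the counts being $N$. With sums over $c\in B$, define
\begin{gather*}
U_r:=\sum_cu_c\ind{X_c=r},\qquad V_r:=\sum_cv_c\ind{X_c=r+1},\\
m_r:=\sum_co_c(r),\qquad\Delta_r:=\sum_{l\le r}\Big(N_l-\sum_cp_c(l)\Big).
\end{gather*}
Under $\nu_B$, each of $U_r$ and $V_r$ is a sum of independent $[0,1]$-valued variables and has mean $m_r$. The full system has $\mu=\pi$, $m_r=\delta_rD$ and $\Delta_r=0$.

\subsection{Proof of Proposition~\ref{prop:accept}}\label{app:accept}

The following lemma transfers tail bounds from $\nu_B$ to $\mu$. It is proved in Appendix~\ref{app:count}.

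\begin{lemma}\label{lem:count}
If $|\Delta_r|<m_r/2$ for all $r$, then the counts equal $N$ with $\nu_B$-probability at least $(k+1)^{-L}\exp(-4\sum_r\Delta_r^2/m_r)$.
\end{lemma}

With Hoeffding's inequality, it gives $\pi(|U_r-\delta_rD|>n^{2/3})\le2(n+1)^Le^{-2n^{1/3}}$. Since $U_r/D\in[0,1]$, we get $\E|U_r/D-\delta_r|\le LD^{-1/3}$ for $D\ge(2L)^K$. The same holds for $V_r$. Averaging~\eqref{eq:sandwich} over proposals yields $\E[U_rV_r]/D^2\le a_r\le\E[U_r+V_r]/D$, and the claim follows.\qed

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

Let $t_r:=\Delta_r/m_r$ and
\[
\tilde p_c(l):=p_c(l)+t_lo_c(l)-t_{l-1}o_c(l-1),
\]
where terms with index $0$ or $L$ are omitted. Each $\tilde p_c$ is a positive probability vector, and $\sum_c\tilde p_c(l)=N_l$. Bounding relative entropy by $\chi^2$-divergence gives
\[
\kappa:=\sum_c\operatorname{KL}(\tilde p_c\|p_c)\le\sum_{c,l}\big(2t_l^2o_c(l)+2t_{l-1}^2o_c(l-1)\big)=4\sum_r\Delta_r^2/m_r .
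\]

The Egorychev--Falikman theorem~\cite{egorychev,falikman} states that a doubly stochastic $k\times k$ matrix has permanent at least $k!/k^k$. It implies that
\[
\per M\ge\frac{k!}{k^k}\prod_{i,c}(M_{ic}/Q_{ic})^{Q_{ic}}
\]
for every positive $M$ and positive doubly stochastic $Q$. Indeed, both sides transform alike under row and column scaling, and the product is at most $1$ when $M$ is doubly stochastic.

Give level $l$ a total of $N_l$ rows $i$, each with $M_{ic}=p_c(l)$ and $Q_{ic}=\tilde p_c(l)/N_l$. The probability we want is
\[
\frac{\per M}{\prod_lN_l!}\ge e^{-\kappa}\,\frac{k!}{\prod_lN_l!}\prod_l(N_l/k)^{N_l}\ge e^{-\kappa}(k+1)^{-L}.
\]
The last step holds because $N$ is a most likely outcome of the multinomial law with mean $N$, which has at most $(k+1)^L$ outcomes.\qed

\subsection{Proof of Proposition~\ref{prop:local}}\label{app:local}

Fix $c$, and define vectors $\omega_l\in\mathbb R^n$ by
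\[
\omega_l(b):=p_b(l)/p_c(l)=(y_b/y_c)\,e^{-\beta_l(f_b-f_c)} .
\]
Every coordinate is monotone in $l$, so
\[
\sum_{r=i}^{j-1}\|\omega_{r+1}-\omega_r\|_1=\|\omega_j-\omega_i\|_1\le\frac D{p_c(i)}+\frac D{p_c(j)}.
\]
For probability vectors $P,Q$ and scalars $s\ge t\ge0$, we have $\|sP-tQ\|_1\ge s\sum_b(P(b)-Q(b))_+$. Now $\omega_l$ is $D/p_c(l)$ times the probability vector $p_\cdot(l)/D$. Hence the $r$th term on the left is at least $D(1-\delta_r)/o_c(r)$, which proves~\eqref{eq:resist}.

Since $z_l=D/\sum_by_be^{-\beta_lf_b}$, the quantity $\log p_c(l)$ is a concave function of $\beta_l$. So $p_c$ is nonincreasing as we move away from $l_c$ in either direction. We treat levels above $l_c$, the other side being symmetric. Put
\[
W_j:=\sum_{r=l_c}^{j-1}\frac1{o_c(r)}=\sum_{l=l_c+1}^j\frac1{p_c(l)} .
\]
Monotonicity gives $W_j\le L/p_c(j)$. Together with~\eqref{eq:resist}, this yields $W_j\le2\Lambda/p_c(j)$. As $1/p_c(j)=W_j-W_{j-1}$, we obtain $W_{j-1}\le(1-\frac1{2\Lambda})W_j$, and therefore
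\[
p_c(l)\le\frac{2\Lambda}{W_j}\Big(1-\frac1{2\Lambda}\Big)^{l-j}\qquad(l\ge j>l_c).
\]
Taking $j=l_c+1$, for which $W_j\ge1$, gives the exponential decay. Summing over $l$ gives $W_j\sum_{l\ge j}p_c(l)\le4\Lambda^2$. The discrete Hardy inequality~\cite{miclo} states that
\[
\sum_{l>l_c}p_c(l)(g(l)-g(l_c))^2\le4\max_{j>l_c}\Big(W_j\sum_{l\ge j}p_c(l)\Big)\sum_{r\ge l_c}o_c(r)(g(r+1)-g(r))^2 .
\]
Adding the two sides of $l_c$ proves~\eqref{eq:oneparticle}.\qed

\section{Relaxation of the whole population}

Set $R:=2L/\delta\ge4$. We write $x\lesssim y$ if $x\le R^Cy$ for a universal $C$. For a subsystem and a function $F$ of its assignment, define
\[
\mc E_{ij}(F):=\E_\mu\sum_{c:X_c=i}\ \sum_{c':X_{c'}=j}\min\Big\{1,\frac{\mu(X^{cc'})}{\mu(X)}\Big\}\big(F(X^{cc'})-F(X)\big)^2 .
\]
Let $\mc E:=\sum_r\mc E_{r,r+1}$ and $\mc T:=\sum_{i<j}\mc E_{ij}$. In the full system,
\begin{equation}\label{eq:var}
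\trel=2(L-1)D^2\sup_F\var_\pi(F)/\mc E(F),
\end{equation}
the supremum being over nonconstant $F$. Call a subsystem \emph{regular} if
\[
k\ge R^{K_0},\qquad m_r\ge k/R,\qquad|\Delta_r|\le k^{3/5}\quad\text{for all }r .
\]
Here $K_0$ is a large universal constant, on which the constants in $\lesssim$ do not depend. The full system is regular when $n\ge R^{K_0}$.

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

We use three lemmas, proved in the subsections that follow. The first controls the part of the variance that is visible from single configurations,
\[
\Lin(F):=\sum_{c\in B}\var_\mu\big(\E_\mu[F\mid X_c]\big).
\]

\begin{lemma}\label{lem:linear}
In a regular subsystem, $\Lin(F)\le192\,\Lambda^2(R/k)\,\mc E(F)+R^Ck^{-1/3}\var_\mu(F)$.
\end{lemma}

\begin{lemma}\label{lem:crude}
In every subsystem, $\var_\mu(F)\le Ck^5\,\mc T(F)$.
\end{lemma}

\begin{lemma}\label{lem:long}
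In the full system, $\mc T(F)\le9L^6\,\mc E(F)$.
\end{lemma}

Let $X\sim\pi$, and let $A$ be an independent uniform $k$-subset of $[n]$. Given $A$ and $X_{A^c}$, the levels $X_A$ follow the law of the subsystem on $A$ whose counts are those of $X_A$. We mark its quantities with a superscript $A$. Unmarked forms refer to the full system, and we drop the argument $F$.

Put $\mc V_k:=\E\var(F\mid A,X_{A^c})$, so that $\mc V_n=\var_\pi(F)$. Deleting a uniform element of $A$ gives a uniform $(k-1)$-subset. The law of total variance therefore yields
\begin{equation}\label{eq:increment}
\mc V_k-\mc V_{k-1}=\tfrac1k\,\E\Lin^A .
\end{equation}
Two given configurations both lie in $A$ with probability at most $k^2/n^2$. Hence $\E\,\mc E^A\le(k/n)^2\mc E$ and $\E\,\mc T^A\le(k/n)^2\mc T$.

Next, let $k\ge R^{K_0}$. Fix an \emph{arbitrary} assignment $X$, and condition on two given configurations lying in $A$. We have
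\[
\Delta_r^A=\sum_{b\in A}\Big(\ind{X_b\le r}-\sum_{l\le r}p_b(l)\Big),\qquad m_r^A=\sum_{b\in A}o_b(r),
\]
with all summands in $[-1,1]$. Without the conditioning, the means are $0$ and $\delta_rk/L\ge2k/R$. The conditioning shifts each mean by at most $4$. By Hoeffding's inequality for sampling without replacement~\cite{hoeffding}, each sum is within $k^{3/5}$ of its unconditioned mean, except with probability $2e^{-k^{1/5}/4}$. So the subsystem is irregular with probability at most $4Le^{-k^{1/5}/4}$. This holds for every $X$ and every pair, so expanding $\mc T^A$ over pairs gives
\[
\E\big[\mc T^A;\text{ irregular}\big]\le4Le^{-k^{1/5}/4}(k/n)^2\,\mc T .
\]

In~\eqref{eq:increment}, apply Lemma~\ref{lem:linear} to regular subsystems. For irregular ones, use $\Lin^A\le k\var^A\le Ck^6\mc T^A$. Since $\mc V_k\le\mc V_n$,
\[
\mc V_k-\mc V_{k-1}\le\frac{192\Lambda^2R}{n^2}\,\mc E+R^Ck^{-4/3}\,\mc V_n+\frac{CLk^7e^{-k^{1/5}/4}}{n^2}\,\mc T .
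\]
Choose $k_0=\lceil R^{K_1}\rceil$, with $K_1\ge K_0$ universal and large enough that $\sum_{k>k_0}R^Ck^{-4/3}\le\frac12$. Lemma~\ref{lem:crude} gives $\mc V_{\min\{k_0,n\}}\le Ck_0^7\,\mc T/n^2$. Summing over $k_0<k\le n$ and applying Lemma~\ref{lem:long}, we obtain
\[
\var_\pi(F)\le\Big(\frac{384\Lambda^2R}{n}+\frac{R^C}{n^2}\Big)\mc E(F).
\]
As $R/n=2/(\delta D)$, the proposition follows from~\eqref{eq:var}.\qed

\subsection{Proof of Lemma~\ref{lem:linear}}

All expectations are under $\mu$, and $q_c(l):=\mu(X_c=l)$. If $X_c=r$ and $X_{c'}=r+1$, then $\mu(X)u_cv_{c'}=\mu(X^{cc'})v_cu_{c'}$. Hence, for every function $G$,
\begin{equation}\label{eq:balance}
\E\Big[\sum_{c':X_{c'}=r+1}u_cv_{c'}\,G(X^{cc'})\,;\,X_c=r\Big]=v_c\,\E[G\,U_r\,;\,X_c=r+1].
\end{equation}
We also need the following facts, which Appendix~\ref{app:regular} establishes.

\begin{lemma}\label{lem:regular}
A regular subsystem has these properties.
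\begin{enumerate}
\item[\textup{(a)}] Conditionally on the levels of any zero, one or two configurations, $U_r$ and $V_r$ are within $k^{2/3}$ of $m_r$ except with probability $e^{-k^{1/3}}$. Their conditional means are within $2k^{2/3}$ of $m_r$.
\item[\textup{(b)}] $|q_c(l)/p_c(l)-1|\lesssim k^{-1/3}$. In particular, this quantity is at most $\frac12$.
\item[\textup{(c)}] $\sum_c\cov(G,\ind{X_c=l})^2/q_c(l)\le2\var(G)$ for all $G$ and $l$.
\end{enumerate}
\end{lemma}

Assume $\E F=0$, and write $\|F\|^2:=\E F^2$. Define $\Psi_c(l):=\E[F;X_c=l]/p_c(l)$, which has mean zero under $p_c$. By (b), $\Lin(F)\le2\sum_c\var_{p_c}(\Psi_c)$. Because the counts are fixed, every $H:[L]\to\mathbb R$ satisfies
\[
\sum_c\cov_{p_c}(\Psi_c,H)=\sum_lH(l)N_l\,\E F=0 .
\]
Subtracting $H$ from all the $\Psi_c$ can therefore only increase the sum of their variances. By~\eqref{eq:oneparticle}, for arbitrary numbers $h_r$,
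\begin{equation}\label{eq:shift}
\Lin(F)\le32\Lambda^2\sum_r\sum_co_c(r)\big(\Psi_c(r+1)-\Psi_c(r)-h_r\big)^2 .
\end{equation}

Fix $r$, and consider the flux
\[
I_c:=\E\Big[\sum_{c':X_{c'}=r+1}u_cv_{c'}\big(F(X^{cc'})-F(X)\big)\,;\,X_c=r\Big].
\]
The total weight in this expectation is $u_cq_c(r)\E[V_r\mid X_c=r]$, which is at most $2m_ro_c(r)$ by (a) and (b). Cauchy--Schwarz and~\eqref{eq:sandwich} then give
\begin{equation}\label{eq:flux}
\sum_c\frac{I_c^2}{m_r^2\,o_c(r)}\le\frac{2}{m_r}\,\mc E_{r,r+1}(F).
\end{equation}
Write $U_r=m_r(1+\xi)$ and $V_r=m_r(1+\zeta)$. Set $h_r:=\E[F\zeta]-\E[F\xi]$ and
\[
e_c:=\E[F\xi;X_c=r+1]-p_c(r+1)\E[F\xi],\qquad e_c':=\E[F\zeta;X_c=r]-p_c(r)\E[F\zeta].
\]
By~\eqref{eq:balance}, $I_c=v_c\E[FU_r;X_c=r+1]-u_c\E[FV_r;X_c=r]$. Equivalently,
\begin{equation}\label{eq:gradient}
o_c(r)\big(\Psi_c(r+1)-\Psi_c(r)-h_r\big)=I_c/m_r-v_ce_c+u_ce_c' .
\end{equation}

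We claim that
\begin{equation}\label{eq:error}
\sum_c\frac{e_c^2}{p_c(r+1)}+\sum_c\frac{e_c'^2}{p_c(r)}\lesssim k^{-1/3}\|F\|^2 .
\end{equation}
We treat the first sum, as the second is identical. Let $l=r+1$, and split $\xi=\xi_1+\xi_2$ with $\xi_1:=\xi\,\ind{|U_r-m_r|\le k^{2/3}}$. Then $|\xi_1|\lesssim k^{-1/3}$ and $|\xi_2|\lesssim1$. Accordingly, $e_c$ is the sum of three terms,
\[
\cov(F\xi_1,\ind{X_c=l})+\big(q_c(l)-p_c(l)\big)\E[F\xi_1]+\big(\E[F\xi_2;X_c=l]-p_c(l)\E[F\xi_2]\big).
\]
Square each term, divide by $p_c(l)$ and sum over $c$.
\begin{itemize}
\item By (b) and (c), the first contributes $\lesssim\|F\xi_1\|^2\lesssim k^{-2/3}\|F\|^2$.
\item By (b), the second contributes $\lesssim k\cdot k^{-2/3}\cdot k^{-2/3}\|F\|^2$.
\item By Cauchy--Schwarz and (a), we have $\E[F\xi_2;X_c=l]^2\lesssim q_c(l)e^{-k^{1/3}}\|F\|^2$ and $\E[F\xi_2]^2\lesssim e^{-k^{1/3}}\|F\|^2$. So the third contributes $\lesssim ke^{-k^{1/3}}\|F\|^2$.
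\end{itemize}
This proves~\eqref{eq:error}.

Now square~\eqref{eq:gradient}, divide by $o_c(r)$ and sum over $c$. Note that $v_c^2/o_c(r)\le1/p_c(r+1)$ and $u_c^2/o_c(r)\le1/p_c(r)$. By~\eqref{eq:flux} and~\eqref{eq:error}, the $r$th inner sum in~\eqref{eq:shift} is at most $6\,\mc E_{r,r+1}(F)/m_r+R^Ck^{-1/3}\|F\|^2$. The lemma follows, since $m_r\ge k/R$ and $\Lambda^2L\le R^3$.\qed

\subsection{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

(a) Each $N_l$ is at least $k/R-2k^{3/5}\ge2$, so the conditioning events have positive probability. Conditioning leaves a subsystem with $m_r\ge k/(2R)$ and $|\Delta_r|\le2k^{3/5}$. The pinned configurations contribute at most $2$ to $|U_r-m_r|$ and to $|V_r-m_r|$. By Hoeffding's inequality and Lemma~\ref{lem:count}, the failure probability is at most
\[
4(k+1)^L\exp\big(32LRk^{1/5}-2(k^{2/3}-2)^2/k\big)\le e^{-k^{1/3}}
\]
for $k\ge R^{K_0}$. The statement about means follows because $U_r,V_r,m_r\in[0,k]$.

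(b) Taking $G=1$ in~\eqref{eq:balance} gives
\[
\frac{q_c(r+1)/p_c(r+1)}{q_c(r)/p_c(r)}=\frac{\E[V_r\mid X_c=r]}{\E[U_r\mid X_c=r+1]} .
\]
By (a), this ratio is within $5Rk^{-1/3}$ of $1$. Multiply over at most $L$ gaps, and use that $p_c$ and $q_c$ are both probability vectors.

(c) Let $Y_c:=\ind{X_c=l}$. Up to a constant, $\E\prod_cs_c^{Y_c}$ is the coefficient of $\prod_{j\ne l}w_j^{N_j}$ in
\[
\prod_c\Big(p_c(l)s_c+\sum_{j\ne l}p_c(j)w_j\Big).
\]
This product is real stable, meaning that it has no zero with all variables in the open upper half-plane. Differentiation and setting a variable to zero preserve stability, unless the result is zero. Binary variables with a stable generating polynomial are pairwise negatively correlated. Both facts are in~\cite{bbl}.

Since $\sum_cY_c$ is constant, it follows that $\sum_{c'\ne c}|\cov(Y_c,Y_{c'})|=\var(Y_c)\le q_c(l)$. Thus $\var(\sum_ct_cY_c)\le2\sum_ct_c^2q_c(l)$ for all real $t_c$. Take $t_c=\cov(G,Y_c)/q_c(l)$ and apply Cauchy--Schwarz to $\cov(G,\sum_ct_cY_c)$.\qed

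\subsection{Proof of Lemma~\ref{lem:crude}}\label{app:crude}

Give level $l$ a total of $N_l$ slots. Number the slots in order of level and the configurations in order of $f_c$. After uniformly ordering each level, $\mu$ becomes a law on perfect matchings between slots and configurations, proportional to a product of edge weights $M_{ic}=e^{-\beta_{l(i)}f_c}$. Here $l(i)$ is the level of slot $i$. This lift changes neither $\var_\mu(F)$ nor $\mc T(F)$, and
\begin{equation}\label{eq:sort}
M_{ic}M_{jb}\ge M_{ib}M_{jc}\qquad\text{whenever }(i-j)(b-c)\le0 .
\end{equation}
In words, sorting the contents of two slots never lowers the weight.

\paragraph{Reduction to one cycle:}
Let $X,Y$ be independent samples. Given their union as a multigraph, each alternating cycle $\Gamma$ of length at least $4$ is split between $X$ and $Y$ in one of two ways, uniformly and independently. Write $X^\Gamma,Y^\Gamma$ for the matchings with the choice on $\Gamma$ reversed. Reversing all cycles turns $X$ into $Y$. For a function $g$ on a discrete cube, the Fourier expansion gives $\E(g(x)-g(-x))^2\le4\sum_S|S|\hat g(S)^2$, and the right side is the sum of the mean squared single-coordinate differences. Hence
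\begin{equation}\label{eq:cycles}
\var_\mu(F)=\tfrac12\E(F(X)-F(Y))^2\le\tfrac12\,\E\sum_\Gamma\big(F(X)-F(X^\Gamma)\big)^2 .
\end{equation}

\paragraph{A path for each cycle:}
List the edges of $\Gamma$ in cyclic order as $e_s$, $s\in\mathbb Z$, with period $2\ell\le2k$. Each is a pair (slot, configuration). Write $e<e'$ if both coordinates of $e$ are strictly smaller. Call $(s,t)\in\mathbb Z^2$ \emph{blocked} if $e_s<e_t$ or $e_s>e_t$, and \emph{open} otherwise. Consecutive edges share a coordinate, so horizontally or vertically adjacent blocked points have the same direction of inequality.

Choose $s_0<s_1<s_0+2\ell$ so that $e_{s_0}$ has the largest slot on $\Gamma$ and $e_{s_1}$ the smallest. In the rectangle $[s_0,s_1]\times[s_0,s_1+2\ell]$, the relation $e_s<e_t$ never holds on the left side, and $e_s>e_t$ never holds on the right. So no nearest-neighbor path of blocked points joins these sides. By planar duality, a path of open points, with diagonal steps allowed, joins the bottom to the top. It has at most $8k^2$ points.

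For a point $(s,t)$ on this path, let $P$ be the set of vertices shared by $e_w$ and $e_{w+1}$ for some $s\le w<t$. Let $Z$ consist of the edges of $Y$ inside $P$ and the edges of $X$ disjoint from $P$. Define $Z^*$ in the same way with $X$ and $Y$ exchanged. If $t\le s$, then $(Z,Z^*)=(X,Y)$. If $t\ge s+2\ell$, then $(Z,Z^*)=(X^\Gamma,Y^\Gamma)$.

In the remaining case, $Z$ and $Z^*$ together contain all edges of $X$ and $Y$ except $e_s=(i,b)$ and $e_t=(j,c)$. One of them misses the vertices $i,c$, and the other misses $j,b$. Complete them to perfect matchings by adding $(i,c)$ and $(j,b)$. As $(s,t)$ is open, \eqref{eq:sort} shows that in all cases
\[
\mu(Z)\mu(Z^*)\ge\mu(X)\mu(Y).
\]
One step along the path changes $P$ by at most two vertices. So $Z$ loses at most two edges of $X$ or $Y$ and its added edge. After erasing loops, we have a path from $X$ to $X^\Gamma$ with at most $8k^2$ steps, each of which changes at most three slots.

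\paragraph{Congestion:}
At most $4k^2$ triples $(X,Y,\Gamma)$ produce a given pair $(Z,Z^*)$. Indeed, the slots of the two added edges determine the union of $X$ and $Y$ and the cycle $\Gamma$, and one more bit determines $X$. If no edge was added, a slot of $\Gamma$ and one bit suffice. Apply Cauchy--Schwarz along each path in~\eqref{eq:cycles}, charge each step to its lighter endpoint $Z$, and sum over $Z^*$. This gives
\[
\var_\mu(F)\le16k^4\sum_{\{Z,Z'\}}\min\{\mu(Z),\mu(Z')\}\,(F(Z)-F(Z'))^2 ,
\]
where the sum is over pairs that differ in at most three slots.

Finally, join a pair that differs in three slots through the matching in which those slots are sorted. This takes at most four swaps, and by~\eqref{eq:sort} every intermediate weight is at least $\min\{\mu(Z),\mu(Z')\}$. Each swap is used $O(k)$ times, since only the third slot and boundedly many arrangements remain to be chosen. The last sum is therefore at most $Ck\,\mc T(F)$.\qed

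\subsection{Proof of Lemma~\ref{lem:long}}

Use the slots of Appendix~\ref{app:crude}. Fix one slot in each of three levels $i<j<l$, and fix the contents of all other slots. Name the three remaining configurations $1,2,3$ in sorted order. Route the three swaps of the outer slots as
\[
213\to123\to132\to312,\qquad132\to123\to213\to231,\qquad123\to213\to231\to321 .
\]
Every step swaps the middle slot with an outer one. By~\eqref{eq:sort}, the last arrangement on each route has the smallest weight on that route. Routes have three steps, and no step is used more than three times. Summing over the choices of slots and of the other contents gives $\mc E_{il}\le9(\mc E_{ij}+\mc E_{jl})$. Repeated bisection yields $\mc E_{il}\le9^{\lceil\log_2L\rceil}\mc E\le9L^4\mc E$. Now sum over $i<l$.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

(a) Choose $r$ with $\delta_r=\delta$. Since $\sum_cp_c(r)(\rho_c-1)=0$, we can split $[n]$ into nonempty sets $H^+$ and $H^-$ with $\rho_c\ge1$ on $H^+$ and $\rho_c\le1$ on $H^-$. Split $U_r=U^++U^-$ and $V_r=V^++V^-$ accordingly.

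Let $\mc A$ be $(L-1)D^2$ times the identity minus the transition matrix. Its smallest positive eigenvalue is $\lambda=(L-1)D^2/\trel$. Take $F:=\#\{c\in H^+:X_c\le r\}$. Call $(c,c')\in H^+\times H^-$ \emph{inverted} if $X_c=r$ and $X_{c'}=r+1$. The function $F$ changes only when an inverted pair is swapped, which is always accepted, or when such a swap is undone. By the equality case of~\eqref{eq:sandwich},
\[
G:=\mc AF=U^+V^--U^-V^+ .
\]
By reversibility, every function $G'$ satisfies
\[
\E[GG']=\E\sum_{(c,c')\text{ inverted}}\big(G'(X)-G'(X^{cc'})\big).
\]
For $G'=F$, each summand is $1$. For $G'=G$, the summand is
\[
(U^++V^--1)+(v_cU^-+u_{c'}V^++u_{c'}v_c)\le U_r+V_r .
\]
The spectral theorem gives $\E[G^2]\ge\lambda\E[GF]$. The full system is regular, so Lemma~\ref{lem:regular}(a) yields
\[
\lambda\le\max_{c\ne c'}\E[U_r+V_r\mid X_c=r,\,X_{c'}=r+1]\le2\delta D+4n^{2/3}\le3\delta D .
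\]

(b) Let $q_c(l):=\pi(X_c=l)$ and $\Lambda_-:=\Lambda(a_-)$. Fix a slot at level $r$ and a slot at level $r+1$, and apply one Metropolis swap between them at equilibrium. Beforehand, the occupant of the second slot has law $q_\cdot(r+1)/D$. Afterward, the occupant of the first has law $q_\cdot(r)/D$. They are the same configuration with probability $a_r$, so $\sum_c|q_c(r)-q_c(r+1)|\le2D(1-a_-)$.

Summing over $r$ and averaging over $c$, we find a configuration with $\sum_r|q_c(r)-q_c(r+1)|\le2(1-a_-)$. For this configuration, $\max_lq_c(l)\le1/L+2(1-a_-)\le3/\Lambda_-$. At most $\Lambda_-/6$ integers lie within $\Lambda_-/24$ of $\E X_c$, and they carry mass at most $\frac12$. Hence $\var(X_c)\ge\Lambda_-^2/1152$. Configuration $c$ is proposed with probability at most $2/((L-1)D)$ per step, so the Dirichlet form of the chain at $F=X_c$ is at most $1/((L-1)D)$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

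Take $K$ large enough that $2LD^{-1/3}\le a_-/(3L)$. Proposition~\ref{prop:accept} then gives $a_-/3\le\delta\le2\sqrt{a_-}$. In particular $2L/\delta\le(2L/a_-)^2$. After increasing $K$, the second term in Proposition~\ref{prop:upper} is at most $D$, and the hypothesis of Proposition~\ref{prop:lower}(a) holds.

If $1-a_+\le1/L$, then $\Lambda\le L=\Lambda(a_+)$. Otherwise, Proposition~\ref{prop:accept} gives, for every $r$,
\[
1-\delta_r\ge\frac{1-\delta_r^2}2\ge\frac{1-a_+}2-\frac1{6L}\ge\frac{1-a_+}3 .
\]
In both cases $\Lambda\le3\Lambda(a_+)$, and the upper bound follows from Proposition~\ref{prop:upper}.

If $\Lambda(a_-)<12$, the lower bound follows from Proposition~\ref{prop:lower}(a). Otherwise $a_-\ge11/12$, so $\delta\ge1/4$, and it follows from Proposition~\ref{prop:lower}(b).\qed

\end{document}
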